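# Minimax Adaptive Control for Compact Sets of Positive Linear Systems: The Exact Long-Run ℓ₁-Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the optimal long-run ℓ₁-gain in adaptive state-feedback control of discrete-time positive linear systems. The plant lies in an arbitrary compact model set, the admissible inputs are generated by a compact set of positivity preserving gains, and the stage cost is strictly positive. Disturbances are adversarial, and no bound on them is known to the controller. The long-run gain differs from the induced gain by allowing an additive term proportional to the peak disturbance. We prove that it equals the supremum, over finitely supported priors on the model set, of the gain of a game in which the prior never changes. Each such game has a concave value iteration on the plant state alone. Exponential weighting of the models, combined with occasional probing, approaches the optimum arbitrarily closely. It follows that the long-run gain is subadditive in the model set. For box-constrained inputs with at most one uncertain parameter per state equation, each game reduces exactly to a vector inequality.

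## 1 Introduction

Queueing, storage and transport networks run for long periods under loads that are hard to predict, often with poorly known parameters. A basic measure of their performance is the holding cost incurred per unit of disturbance. Parameter uncertainty can increase this ratio permanently, because a persistent disturbance can keep several models equally plausible.

Minimax adaptive control treats this difficulty as a game in which an adversary chooses both the plant and the disturbance [2, 3]. The Bellman equation of the game involves the plant state and the accumulated evidence against every model. Explicit solutions are known for particular uncertainty classes [4, 5], and an exact value is known for a scalar peak criterion [6]. Constructions for broader classes establish finite gain without determining its optimal value [8, 9].

For a known positive system with linear cost and suitable input constraints, minimax control has a linear value function [7]. Bencherki and Rantzer [1] formulated the adaptive version. For finite model sets, they obtained sufficient conditions for an ℓ₁-gain bound by comparing models in pairs. Their open problems include continua of models and the optimal exploration strategy.

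We address both questions for the long-run gain. Asymptotic criteria have a long history in adaptive control [10]. With unconstrained inputs, a controllable plant can be identified by signals that overwhelm any bounded disturbance [11]. In the setting of [1], however, the input is bounded by a multiple of the state, and the adversary can spend disturbance to keep that state small. Identification may therefore never finish. We determine what this costs.

The reduction to fixed weights follows the idea of Blackwell's approachability theorem [12], which was extended to finite Markov games under a recurrence assumption in [13]. Here the state is unbounded, and a good strategy for fixed weights may destabilize the plant. The main step is to identify when this is acceptable. Storage functions may be negative, as in cyclo-dissipativity [17], except at states from which the weighted models cannot be distinguished. Our controller also uses standard devices: exponential weights [14], updates in blocks [15], falsification [16], and increasing estimates of the disturbance size [9].

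### 1.1 Contributions

*(C1). An exact condition for compact model sets.* A long-run gain is attainable if and only if a Bellman inequality without history variables is solvable for every finitely supported prior. The inequalities for different priors are uncoupled.

*(C2). A dual controller.* We construct a controller that comes within any factor $1+\varepsilon$ of the optimal long-run gain. It keeps finitely many history variables, even for a continuum of plants.

*(C3). The price of uncertainty.* The long-run gain of $M$ plants is at most the sum of their individual gains, and this bound is sharp. Under a known disturbance bound, sufficiently rare changes of the plant add arbitrarily little average cost.

*(C4). Explicit solutions.* For inputs $|u|\le Ex$ and at most one uncertain entry per row of $[A\ B]$, linear storage functions are necessary and sufficient. We compute the long-run gains of the scalar and two-reservoir examples of [1].

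### 1.2 Organisation

Section 2 states the problem, and Section 3 introduces the games with a fixed prior. Section 4 contains the main theorem and the controller. Section 5 gives explicit solutions, and Section 6 concludes. Proofs are collected in Appendices A and B.

### 1.3 Notation and preliminaries

Inequalities, absolute values and maxima of two vectors are taken entrywise. The symbol $\|\cdot\|$ denotes the vector 1-norm or its induced matrix norm, and $e_k$ is a coordinate vector. *Homogeneous* means positively homogeneous of degree one. A *prior* is a probability distribution with finite support.

## 2 Problem formulation

### 2.1 Positive system class

Consider

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n_+,\qquad u_t\in\{Kx_t:K\in\mathcal K\}.
$$

The plant $\theta=(A,B)\in\mathcal M$ is unknown. As in [1], a disturbance is admissible whenever it keeps the state nonnegative. A policy is a deterministic function of the current state and the past states and inputs. Write

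$$
A_\theta^K=A+BK,\qquad c(x,K)=(s+K^\top r)^\top x,\qquad c_t=s^\top x_t+r^\top u_t .
$$

**Assumption 1.** The sets $\mathcal M$ and $\mathcal K$ are nonempty and compact. For all $\theta\in\mathcal M$ and $K\in\mathcal K$, we have $A_\theta^K\ge0$ and $s+K^\top r>0$.

We fix constants $\sigma,\bar c>0$ and $\alpha\ge1$ such that

$$
\sigma\|x\|\le c(x,K)\le\bar c\|x\|,\qquad \|A_\theta^K\|\le\alpha .
$$

The box constraint $|u|\le Ex$, with $E\ge0$, corresponds to $\mathcal K=\{\operatorname{diag}(d)E:d\in[-1,1]^m\}$. The inequalities in Assumption 1 then follow from $A\ge|B|E$ and $s>E^\top|r|$.

### 2.2 The long-run gain

**Definition 1.** A vector $\gamma\in\mathbb R^n_+$ is *attainable* if, for every $\varepsilon>0$, there are a policy and a constant $C$ such that

$$
\sum_{t=0}^{T}\Bigl(c_t-(1+\varepsilon)\gamma^\top|w_t|\Bigr)\le C\Bigl(\|x_0\|+\max_{t\le T}\|w_t\|\Bigr) \tag{2.1}
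$$

for all $\theta\in\mathcal M$, $x_0\ge0$, $T\ge0$ and admissible $w$. The *long-run gain* is

$$
g(\mathcal M)=\inf\{g\ge0:\ g\mathbf 1\text{ is attainable}\}.
$$

**Problem 1.** Characterize the attainable vectors, and construct policies satisfying (2.1).

Throughout, $\bar\gamma$ is the largest entry of $\gamma$.

### 2.3 Connection to the induced gain

For disturbances with a fixed bound, (2.1) says that the game of [1] with penalty $(1+\varepsilon)\gamma$ has finite value. For unrestricted disturbances, it gives a finite value with penalty $(1+\varepsilon)\gamma+C\mathbf 1$.

Conversely, Theorem 1 below shows that every $\gamma$ for which the game of [1] has finite value is attainable. Thus $g(\mathcal M)$ is a lower bound on the optimal induced gain, and the two are finite together. They can differ, since the induced gain also measures the learning transient after a single impulse.

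## 3 Reformulated problem via priors

For a model $\theta$ and a prior $\lambda$ on $\mathcal M$, define the cost of explaining a transition from $x$ to $v$:

$$
\ell_\theta(x,K,v)=\gamma^\top|v-A_\theta^Kx|,\qquad \ell_\lambda=\sum_\theta\lambda_\theta\ell_\theta .
$$

The history variables of [1] are the running sums of $\ell_\theta$. Charging the adversary their fixed average gives the operator

$$
\mathcal F_\lambda W(x)=\min_{K\in\mathcal K}\ \sup_{v\ge0}\ \bigl\{c(x,K)-\ell_\lambda(x,K,v)+W(v)\bigr\}. \tag{3.1}
$$

The minimum is attained because the supremum is lower semicontinuous in $K$.

**Definition 2 (Agreement cone).** The cone $\mathcal X_\lambda$ consists of the states $x\ge0$ for which

$$
A_\theta^{K_k}\cdots A_\theta^{K_1}x
$$

is independent of $\theta\in\operatorname{supp}\lambda$, for every $k$ and all $K_1,\dots,K_k\in\mathcal K$.

From a state in $\mathcal X_\lambda$, all models in the support predict the same successor, which again lies in $\mathcal X_\lambda$. For a point mass, $\mathcal X_\lambda=\mathbb R^n_+$.

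**Definition 3.** A *storage function* for $\lambda$ is a continuous homogeneous function $W:\mathbb R^n_+\to\mathbb R$ satisfying

$$
\mathcal F_\lambda W\le W\ \text{ on }\mathbb R^n_+,\qquad W\ge0\ \text{ on }\mathcal X_\lambda . \tag{3.2}
$$

The associated value iteration is

$$
W_0^\lambda(x)=\begin{cases}0,&x\in\mathcal X_\lambda,\\-\infty,&\text{otherwise},\end{cases}
\qquad W_{k+1}^\lambda=\mathcal F_\lambda W_k^\lambda . \tag{3.3}
$$

In this game the adversary must finish in the agreement cone.

## 4 A minimax theorem for the long-run gain

**Theorem 1.** *Under Assumption 1, the following are equivalent for $\gamma\in\mathbb R^n_+$.*

*(i) The vector $\gamma$ is attainable.*

*(ii) For every $\varepsilon>0$, some policy guarantees*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Bigl(c_t-(1+\varepsilon)\gamma^\top|w_t|\Bigr)\le0 \tag{4.1}
$$

*from $x_0=0$, for every $\theta\in\mathcal M$ and every admissible disturbance with $\|w_t\|\le1$.*

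*(iii) For every prior $\lambda$, we have $W_k^\lambda(x)\le\gamma^\top x$ for all $k$ and $x\ge0$.*

*(iv) Every prior has a storage function.*

*When these hold, $\lim_kW_k^\lambda$ is a concave storage function for $\lambda$.*

*Proof.* See Appendix B.1. ∎

Let $g_\lambda$ be the infimum of the numbers $g$ for which $\lambda$ has a storage function with $\gamma=g\mathbf 1$. The theorem gives

$$
g(\mathcal M)=\sup_\lambda g_\lambda .
$$

It also shows that knowing a disturbance bound does not reduce this gain.

**Remark 1.** The sign condition in (3.2) cannot be dropped. For the uncontrolled plant $x_{t+1}=2x_t+w_t$ with $s=\gamma=1$, the function $W(x)=-x$ satisfies the Bellman inequality, although no gain is attainable. Requiring $W\ge0$ everywhere would be too strong, as Example 4 shows.

### 4.1 The controller

The controller uses a finite $\delta$-net $\mathcal N\subseteq\mathcal M$, constants $H,G$, and an integer $D$. It also uses a finite library of priors and storage functions, which Lemma 2 assigns to distributions on $\mathcal N$. These are chosen in the appendices and depend on $\varepsilon$ and the problem data.

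At scale $b>0$, a model $\theta$ *passes* the transition at time $t$ if

$$
\|x_{t+1}-A_\theta^{K_t}x_t\|\le b+\delta\|x_t\|. \tag{4.2}
$$

Otherwise it *fails*. The *mass* of a set of steps is the sum of $\|x_t\|$ over those steps.

**Algorithm 1.** Apply $u=0$ until the state is nonzero. Set $b=\|x\|$ and $I=\mathcal N$, and run successive phases as follows.

1. **Start a phase.** Set $z_\theta=0$ for $\theta\in I$.
2. **Start a block.** Set $\pi_\theta\propto\exp\bigl(-z_\theta/(Gb\sqrt D)\bigr)$ on $I$. Take the library pair $(\lambda,W)$ assigned to $\pi$.
3. **Control or probe.** If $\|x\|\ge b/\delta$ and $W(x)\le\sigma\|x\|/2$, apply the probing sequence of Lemma 2. Otherwise apply a minimizer in (3.1), and add the observed $\ell_\theta$ to each $z_\theta$. Repeat until the block has mass at least $Hb$, then return to step 2.
4. **End the phase.** Stop the phase as soon as some model in $I$ fails (4.2), and remove all failing models. Also stop if $D$ blocks finish without a failure, and call such a phase *complete*.
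5. **Update.** If the phase is complete or $I$ is empty, reset $I=\mathcal N$. In all cases replace $b$ by $\max\{2b,\|x\|\}$ and return to step 1.

Exploration enters in two ways. The term $-\ell_\lambda$ rewards inputs on which plausible models disagree. If the state becomes large while its storage is low, the controller uses that state for an experiment that must falsify a model.

### 4.2 The price of uncertainty

**Corollary 1.** *If $\mathcal M_1$ and $\mathcal M_2$ satisfy Assumption 1 with the same $\mathcal K,s,r$, then*

$$
g(\mathcal M_1\cup\mathcal M_2)\le g(\mathcal M_1)+g(\mathcal M_2).
$$

*In particular, $\max_i g(\{\theta_i\})\le g(\{\theta_1,\dots,\theta_M\})\le\sum_i g(\{\theta_i\})$.*

*Proof.* See Appendix B.2. ∎

The bound holds however unstable a plant becomes under the controller designed for another.

**Example 1 (A ring with an unknown outlet).** Arrange $M\ge2$ reservoirs in a ring, with flows $f_j=(x_j+u_j)/4$ and constraints $|u_j|\le x_j$. In model $i$, reservoir $i$ drains at rate $\beta\in(0,1/2]$:

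$$
x_j^+=(1-\beta\mathbf 1_{\{j=i\}})x_j-f_j+f_{j-1}+w_j .
$$

Take $s=\mathbf 1$ and $r=0$. If $i$ is known, forward as much as possible everywhere except at $i$, and nothing at $i$. This gives the storage function $p^\top x$ with $p_i=1/\beta$ and $p_j=2+p_{j+1}$ for $j\ne i$. Each individual gain is therefore at most $1/\beta+2M$.

If $i$ is unknown, let the adversary inject one unit and then replace everything that drains. The trajectory is the same in every model, and its stage cost is one. The disturbance norms of the $M$ models sum to $\beta$ at each later step. Hence $g(\mathcal M)\ge M/\beta$.

As $\beta\to0$, the upper bound in Corollary 1 becomes tight. For small $\beta$, every proper subset has strictly smaller gain, so priors supported on all $M$ models are needed.

### 4.3 Plants that change

The queueing simulation in [1] includes a change of mode. The long-run gain also governs this situation when changes are rare.

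**Corollary 2.** *Under Assumption 1, let $\gamma$ be attainable and $\varepsilon>0$. There are $C,\tau_0$ with the following property. For each $\tau\ge\tau_0$, some policy makes the left side of (4.1) at most $C/\sqrt\tau$ whenever $x_0=0$, $\|w_t\|\le1$, and the plant changes within $\mathcal M$ at times at least $\tau$ steps apart.*

*Proof.* See Appendix B.3. ∎

## 5 Explicit solutions to the Bellman inequality

In this section the input constraint is $|u|\le Ex$, with $E\ge0$.

### 5.1 One uncertain parameter per state equation

For $|p|\le\gamma$ and a model-dependent vector $Y$, put

$$
\Psi_\lambda(p,Y)=\max_{v\in\mathbb R^n}\Bigl\{p^\top v-\sum_\theta\lambda_\theta\gamma^\top|v-Y_\theta|\Bigr\}.
$$

The maximization separates over coordinates, and each coordinate has a maximizer among the values predicted by the models. Define $\Phi_\lambda(p)\in\mathbb R^n$ by

$$
\Phi_\lambda(p)_k=s_k+\Psi_\lambda(p,Ae_k)+\sum_{j=1}^mE_{jk}\min_{d=\pm1}\bigl\{d\,r_j+\Psi_\lambda(p,d\,Be_j)\bigr\}.
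$$

**Theorem 2.** *Suppose Assumption 1 holds and each row of $[A\ B]$ has at most one entry that varies over $\mathcal M$. Then $\gamma$ is attainable if and only if, for every prior $\lambda$, there is $p\in\mathbb R^n$ with*

$$
|p|\le\gamma,\qquad p\ge\Phi_\lambda(p),\qquad p_k\ge0\ \text{ whenever }e_k\in\mathcal X_\lambda. \tag{5.1}
$$

*Proof.* See Appendix B.4. ∎

The uncertain entries may be coupled arbitrarily. In particular, the theorem covers single-input systems with known $A$ and any compact set of admissible input vectors. For a point mass,

$$
\Phi_\lambda(p)=s+A^\top p-E^\top|r+B^\top p|,
$$

which is the model-based operator of [1].

### 5.2 Positive systems with unknown input direction

**Corollary 3.** *Under Assumption 1, let $m=1$, $r=0$ and $\mathcal M=\{(A,B),(A,-B)\}$, with $B\ne0$. Then $\gamma$ is attainable if and only if there are $p,h$ such that*

$$
\begin{aligned}
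0\le p\le\gamma,&\qquad p\ge s+A^\top p-E^\top|B^\top p|,\\
|h|\le\gamma,&\qquad h\ge s+A^\top h-E^\top|B|^\top(\gamma-|h|),
\end{aligned}
$$

*and $h_k\ge0$ whenever $EA^te_k=0$ for all $t\ge0$.*

*Proof.* See Appendix B.5. ∎

These inequalities correspond to conditions (i) and (iii′) of [1, Theorem 2]. For the long-run gain, the conditions coupling $h$ to $p$ disappear, and $h$ may have negative entries.

**Example 2 (The scalar problem).** Let $x_{t+1}=ax_t\pm u_t+w_t$, with $|u_t|\le ax_t$, $s=1$ and $r=0$. Corollary 3 requires $\gamma\ge1$ and

$$
a\gamma\ge1-h+a(h+|h|),\qquad |h|\le\gamma .
$$

The best choice is $h=\gamma$ for $a\le1/2$ and $h=0$ otherwise. Thus

$$
g(\mathcal M)=\begin{cases}1/(1-a),&0<a\le1/2,\\ 1/a,&1/2\le a\le1,\\ 1,&a\ge1.\end{cases}
$$

The known-model gain is one. Sign uncertainty therefore has a permanent price exactly when the open-loop plant is asymptotically stable. For comparison, the bound in [1] on the more demanding induced gain is $\max\{1+2a,4a\}$.

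**Example 3 (Two reservoirs).** The network in [1, Example 1] has

$$
A=\begin{bmatrix}0.5&0.9\\0.4&0.7\end{bmatrix},\quad B=\pm\begin{bmatrix}0.2\\-0.4\end{bmatrix},\quad E=[1\ \ 1],\quad s=\mathbf 1,\quad r=0.2 .
$$

Its model-based cost vectors are $(4,8)^\top$ and $(8/3,16/3)^\top$, so $\gamma\ge(4,8)^\top$ is necessary. At $\gamma=(4,8)^\top$ and the uniform prior, $p=0$ satisfies (5.1) with either input sign, since $1\pm0.2-|B|^\top\gamma<0$. The interpolation in Appendix B.5 covers the other priors. The attainable vectors are exactly those with $\gamma\ge(4,8)^\top$.

**Example 4 (Negative storage is needed).** Take

$$
A=\begin{bmatrix}0&1\\3/4&0\end{bmatrix},\quad B=\pm\begin{bmatrix}0\\3/4\end{bmatrix},\quad E=[1\ \ 0],\quad s=\mathbf 1,\quad r=0 .
$$

Here $p=(1,2)^\top$. For $\gamma=g\mathbf 1$, the inequalities for $h$ imply

$$
h_2\ge1+h_1,\qquad \tfrac34g\ge2-h_2+\tfrac34(h_2+|h_2|).
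$$

The optimum is $g=8/3$, attained at $h=(-1,0)^\top$. Requiring $h\ge0$ forces $g\ge10/3$. Nonlinear nonnegative storage functions do no better: value iteration from zero, with negative coefficients replaced by zero, gives a linear one. Indeed, the iteration $W\mapsto\max\{0,\mathcal F_\lambda W\}$ from zero already forces $W(e_2)\ge1$, and the moves $e_2\to e_1\to\frac34(1+|u|)e_2$ give

$$
W(e_2)\ge2+\min\bigl\{\tfrac34W(e_2),\ \tfrac32W(e_2)-\tfrac34g\bigr\}.
$$

Together with $1\le W(e_2)\le g$, this again requires $g\ge10/3$.

## 6 Conclusion and future directions

For compact sets of positive systems with strictly positive stage cost, the optimal long-run gain is determined by games with a fixed prior. Learning the weights and designing the feedback for given weights can be separated with arbitrarily small loss, provided that large states with low storage are used for probing.

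Three questions remain.

1. The constant $C$ in (2.1) comes from compactness and can be very large. Its best value, and the exact induced gain for general model sets, are not determined here.
2. Under bounded persistent disturbances, (2.1) bounds the time average of the state. We do not prove a uniform state bound, and the experiments in Algorithm 1 may grow with time.
3. We give no efficient general method for maximizing $g_\lambda$ over priors.

## Appendix A. Auxiliary lemmata and their proofs

**Lemma 1.** *If $W_k^\lambda(x)\le\gamma^\top x$ for all $k$ and $x\ge0$, then $W_k^\lambda$ increases to a concave storage function.*

*Proof.* Omit $\lambda$ from the notation. For $x\in\mathcal X_\lambda$, choosing the common prediction as $v$ gives $W_1(x)\ge0$. Thus $W_1\ge W_0$, and monotonicity of $\mathcal F_\lambda$ makes the sequence nondecreasing.

For $k\ge1$, the function $W_k$ is finite: it is bounded above by hypothesis and below by choosing $v=0$. Partial maximization of a jointly concave function preserves concavity, as does minimization over $K$. Hence each $W_k$ is concave, and it is clearly homogeneous. The expression in (3.1) is Lipschitz in $x$, uniformly in $K$ and $v$. The functions $W_k$, $k\ge1$, therefore share a Lipschitz constant. Their limit $W$ is concave, homogeneous, Lipschitz, and nonnegative on $\mathcal X_\lambda$.

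Fix $x$, and let $K$ be a limit point of the minimizers defining $W_{k+1}(x)$. Passing to the limit for each fixed $v$ gives

$$
W(x)\ge c(x,K)-\ell_\lambda(x,K,v)+W(v).
$$

Thus $\mathcal F_\lambda W\le W$. ∎

**Lemma 2 (A finite library).** *Suppose every prior has a storage function, and let $\eta>0$. There are $\delta\in(0,1]$ with $\bar\gamma\delta\le\eta$, an integer $k_0\ge1$, and finitely many pairs $(\lambda,W)$ of priors and storage functions with the following property. Each prior $\pi$ can be assigned a pair such that:*

*(a) $|\ell_\pi(x,K,v)-\ell_\lambda(x,K,v)|\le\eta\|x\|$ for all $x,K,v$.*

*(b) If $b>0$, $\|x\|\ge b/\delta$ and $W(x)\le\sigma\|x\|/2$, then some sequence of at most $k_0$ gains, applied from $x$, forces a model in $\operatorname{supp}\pi$ to fail (4.2), whatever states follow.*

*Proof.* Give $\mathcal M$ a metric, induced by a norm, that dominates $\max_K\|A_\theta^K-A_{\theta'}^K\|$. The Borel probability measures on $\mathcal M$ form a compact space under the Kantorovich distance $d_1$, which metrizes weak convergence. Since $\theta\mapsto\ell_\theta$ is $\bar\gamma\|x\|$-Lipschitz, property (a) holds whenever

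$$
d_1(\pi,\lambda)<\delta_0:=\eta/(1+\bar\gamma).
$$

Fix a Borel probability measure $\nu$. Choose a prior $\lambda$ with $\operatorname{supp}\lambda\subseteq\operatorname{supp}\nu$ and $d_1(\lambda,\nu)<\delta_0$, and a storage function $W$ for it. Choosing the common prediction in (3.1) shows that $W(x)\ge\sigma\|x\|$ on $\mathcal X_\lambda$. The compact set

$$
S=\{x\ge0:\ \|x\|=1,\ W(x)\le\sigma/2\}
$$

is therefore disjoint from $\mathcal X_\lambda$.

From each point of $S$, some sequence of gains separates the predictions of two models in $\operatorname{supp}\lambda$. By continuity and compactness, there are $k_\nu\ge1$ and $\Delta_\nu>0$ such that a sequence of length at most $k_\nu$ always gives separation at least $\Delta_\nu$. Choose $\rho\in(0,1]$ with

$$
6\rho k_\nu(\alpha+3)^{k_\nu}<\Delta_\nu .
$$

Let $U_\nu$ consist of the measures within distance less than $\delta_0$ of $\lambda$ that give positive mass to the open $\rho$-ball around every point of $\operatorname{supp}\lambda$. This set is open and contains $\nu$. Select a finite subcover. Let $k_0$ be the largest of its integers $k_\nu$, and let $\delta$ be the minimum of $\delta_0$ and its radii $\rho$. Assign to $\pi$ the pair belonging to a covering set that contains it. Then (a) holds.

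For (b), apply the sequence $K_1,\dots,K_k$ that separates models $\theta,\theta'$ from $x/\|x\|$. Denote the observed states by $\xi_0=x,\dots,\xi_k$, and suppose no model in $\operatorname{supp}\pi$ fails. One of these models is within $\rho$ of $\theta$. Since $b\le\rho\|x\|$,

$$
\|\xi_{j+1}-A_\theta^{K_{j+1}}\xi_j\|\le\rho\|x\|+2\rho\|\xi_j\|.
$$

Induction gives $\|\xi_j\|\le(\alpha+3)^j\|x\|$, and hence

$$
\|\xi_k-A_\theta^{K_k}\cdots A_\theta^{K_1}x\|\le3\rho k(\alpha+3)^k\|x\|<\tfrac12\Delta_\nu\|x\|.
$$

The same estimate holds for $\theta'$, contradicting their separation. ∎

For the next lemma, fix $0<\eta\le\sigma/4$ and the library of Lemma 2. Let $\mathcal N$ be a $\delta$-net in the metric used there, and put $N=|\mathcal N|$. Let $\theta^\circ\in\mathcal N$ be within $\delta$ of the true plant. Define the *excess* at time $t$ as

$$
c_t-\gamma^\top|w_t|-4\eta\|x_t\|.
$$

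**Lemma 3 (One phase).** *There are constants $H,G,C_3$, independent of $D$, $b$ and $I$, for which each phase of Algorithm 1 has the following properties.*

*(a) Every state at which an input is applied has norm at most $C_3b$. The mass of the phase is at most $C_3Db$.*

*(b) If $\theta^\circ\in I$, every initial segment of the phase has total excess at most $C_3\sqrt D\,b$. If the phase is also complete, its total excess is at most $(C_3\sqrt D-\eta D)b$.*

*Proof.* Call a step *regular* if it uses a minimizer of (3.1) and no model in $I$ fails. By Lemma 2(b), a phase consists of regular steps followed by at most $k_0$ other steps. Only its last step can contain a failure.

Choose $L\ge\sigma$ with $|W(x)|\le L\|x\|$ throughout the library. On a regular step, Lemma 2(a) gives

$$
c_t+W(x_{t+1})\le W(x_t)+\ell_\pi(x_t,K_t,x_{t+1})+\eta\|x_t\|. \tag{A.1}
$$

*State bound.* All models in $I$ pass, so $\ell_\pi\le\bar\gamma b+\eta\|x_t\|$. With $q=1-\sigma/(2L)\in[1/2,1)$, we obtain

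$$
W(x_{t+1})\le W(x_t)-\tfrac\sigma2\|x_t\|+\bar\gamma b\le qW(x_t)+\bar\gamma b .
$$

Since no probe is triggered and (4.2) holds,

$$
\|x_t\|\le\max\{b/\delta,\ 2W(x_t)/\sigma\},\qquad \|x_{t+1}\|\le(\alpha+1)\|x_t\|+b .
$$

Consequently, there is $C_1\ge1$, independent of $H,G,D$, such that in a block starting at $t_0$,

$$
\|x_t\|\le C_1\bigl(q^{t-t_0}\|x_{t_0}\|+b\bigr) \tag{A.2}
$$

up to and including the state after its last regular step.

Put $C_2=C_1(2C_1+1)$, choose an integer $j_0$ with $2C_1q^{j_0}\le1$, and set

$$
H=\max\{1,\ j_0C_2,\ 2LC_2/\eta\}.
$$

Suppose a block starts with norm at most $2C_1b$. By (A.2), its states have norm at most $C_2b$. If it finishes without a failure, it has at least $H/C_2\ge j_0$ steps, so its final state again has norm at most $2C_1b$. A phase starts with norm at most $b$, so these bounds hold in all its blocks.

The regular steps of each block have mass at most $(H+C_2)b$. The remaining steps of the phase are taken at states of norm at most $(\alpha+2)^{k_0}C_2b$. This proves (a).

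*Cost bound.* Since $\ell_\theta\le\bar\gamma(\|x_{t+1}\|+\alpha\|x_t\|)$, the loss of any model over the regular steps of a block is at most $Gb$, where

$$
G=(1+\bar\gamma)(\alpha+2)(H+C_2).
$$

We use the following standard bound [14, Theorem 2.2]. For arbitrary losses in $[0,1]$ over $d$ rounds, exponential weights with rate $\beta$ on at most $N$ experts incur weighted loss at most that of the best expert plus $\ln N/\beta+\beta d/8$.

Apply it with blocks as rounds and $\beta=D^{-1/2}$, counting a final partial block as one round. Over the regular steps of any initial segment, of total mass $X$, it gives

$$
\sum\ell_\pi\le\sum\ell_{\theta^\circ}+Gb\sqrt D(1+\ln N)
\le\sum\gamma^\top|w_t|+\eta X+Gb\sqrt D(1+\ln N).
$$

Now sum (A.1). Each block contributes boundary terms of at most $2LC_2b$. There are at most $X/(Hb)+1$ blocks, so these terms total at most $\eta X+2LC_2b$. The regular steps therefore have excess at most

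$$
-\eta X+2LC_2b+Gb\sqrt D(1+\ln N).
$$

The other steps add at most $\bar c\,k_0(\alpha+2)^{k_0}C_2b$. A complete phase has $X\ge Db$. This proves (b) for a sufficiently large $C_3$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

The implication (i)⇒(ii) is immediate. Lemma 1 proves (iii)⇒(iv) and the final assertion.

*Proof of (ii)⇒(iii).* Suppose (iii) fails for $\lambda$. Take the least $k$ for which some $\xi\ge0$ satisfies

$$
W_k^\lambda(\xi)-\gamma^\top\xi=2\Delta>0 .
$$

Then $k\ge1$. The functions $W_1^\lambda,\dots,W_k^\lambda$ are finite, because $\gamma^\top v-\gamma^\top|v-y|\le\gamma^\top y$ and $v=0$ is always available.

For $1\le j\le k$, a state $\zeta$, and a gain $K$, there is $v\ge0$ with

$$
c(\zeta,K)-\ell_\lambda(\zeta,K,v)+W_{j-1}^\lambda(v)>W_j^\lambda(\zeta)-\Delta/k .
$$

For fixed $j$ and $\zeta$, compactness of $\mathcal K$ allows $v$ to be selected from a finite set.

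Define an adversary cycle that moves from $0$ to $\xi$ and then uses these responses for $j=k,\dots,1$. It lasts $k+1$ steps, visits only finitely many possible states, and ends in $\mathcal X_\lambda$. Its total payoff $\sum(c-\ell_\lambda)$ is at least $\Delta$ against every sequence of gains. Rescale the cycle, and $\Delta$ with it, so that all residuals $v-A_\theta^K\zeta$ have norm at most one.

Fix any policy. We repeat the cycle by maintaining a decomposition

$$
x_t=y_t+\zeta_t,\qquad y_t\in\mathcal X_\lambda,
$$

starting from zero. When the policy chooses $u_t=K_tx_t$, advance $y_t$ by the common prediction for $K_t$, and advance $\zeta_t$ by the cycle. At the end of a cycle, transfer $\zeta_t$ to $y_t$.

Each $\theta\in\operatorname{supp}\lambda$ produces this same trajectory with the admissible disturbance

$$
w_t^\theta=x_{t+1}-A_\theta^{K_t}x_t .
$$

The component $y_t$ contributes no residual and has nonnegative cost. Hence $\|w_t^\theta\|\le1$, and over every cycle

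$$
\sum_\theta\lambda_\theta\sum_t\bigl(c_t-(1+\varepsilon)\gamma^\top|w_t^\theta|\bigr)\ge\Delta-\varepsilon\bar\gamma(k+1).
$$

The right side is positive for a sufficiently small $\varepsilon$ that does not depend on the policy. Since the support is finite, some model violates (4.1).

*Proof of (iv)⇒(i).* Given $\varepsilon>0$, define $\eta$ by $1-4\eta/\sigma=1/(1+\varepsilon)$. Take the constants of Lemma 3, and put $Q=\alpha C_3+2$ and $R=Q^N$. Run Algorithm 1 with an integer $D$ satisfying

$$
\eta\sqrt D\ge2C_3(1+QR). \tag{B.1}
$$

Fix $T$, consider only steps up to $T$, and write

$$
\omega=\|x_0\|+\max_{t\le T}\|w_t\|.
$$

Steps before the first nonzero state have nonpositive excess. The first scale is at most $\omega$. By Lemma 3(a), consecutive scales $b,b'$ satisfy

$$
b'\ge2b,\qquad \max\{b',\omega\}\le Q\max\{b,\omega\}. \tag{B.2}
$$

Call the phases between two resets of $I$ an *epoch*, counting the initialization as a reset. An epoch has at most $N$ phases. It is *early* if its initial scale is less than $\omega$, and *late* otherwise.

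By (B.2), all scales in early epochs are at most $R\omega$, and their sum is at most $2R\omega$. Lemma 3(a) bounds their total excess by $2\bar cC_3DR\omega$. The first late epoch has initial scale at most $R\omega$.

During a late epoch, $\theta^\circ$ passes every test, since its residual is at most $\omega+\delta\|x_t\|$. Thus Lemma 3(b) applies throughout. If the initial scale is $b$, every initial segment of the epoch has excess at most

$$
2C_3\sqrt D\,Rb. \tag{B.3}
$$

A late epoch can finish only with a complete phase. If that phase has scale $b_1$, the excess of the epoch is at most

$$
(2C_3\sqrt D-\eta D)b_1\le-2C_3\sqrt D\,RQb_1,
$$

by (B.1). The next epoch starts at scale at most $Qb_1$. This negative amount therefore cancels the bound (B.3) for any initial segment of the next epoch.

It follows that the late epochs contribute at most zero if one of them has finished, and at most $2C_3\sqrt D\,R^2\omega$ otherwise. The total excess is thus bounded by a constant times $\omega$. Finally,

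$$
c_t-4\eta\|x_t\|\ge c_t/(1+\varepsilon),
$$

so multiplying by $1+\varepsilon$ gives (2.1). ∎

### B.2 Proof of Corollary 1

We may assume both gains are finite. Let $g_i>0$ be such that $g_i\mathbf 1$ is attainable for $\mathcal M_i$. Write a prior on the union as $\lambda=t_1\lambda^1+t_2\lambda^2$, where $\lambda^i$ is a prior on $\mathcal M_i$, $t_i\ge0$ and $t_1+t_2=1$.

For at least one $i$, we have $t_i(g_1+g_2)\ge g_i$. Then $\ell_\lambda$ with penalty $(g_1+g_2)\mathbf 1$ dominates $\ell_{\lambda^i}$ with penalty $g_i\mathbf 1$. Also $t_i>0$, so $\mathcal X_\lambda\subseteq\mathcal X_{\lambda^i}$. A storage function for $\lambda^i$ is therefore one for $\lambda$. Apply Theorem 1 and take infima. The lower bound follows from Definition 1. ∎

### B.3 Proof of Corollary 2

Take a policy satisfying (2.1). There is $C'\ge1$ such that, when it is started from $\xi$ with a constant plant and $\|w_t\|\le1$,

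$$
\sum_{j=0}^k\|x_j\|\le C'(\|\xi\|+k+1). \tag{B.4}
$$

Put $T_0=\lceil\sqrt\tau\rceil$. Restart the policy at the first local time $k\ge1$ when either (B.4) fails, or $k\ge T_0$ and $\|x_k\|\le2C'$.

If a run has not stopped at time $k\ge T_0$, then $2(k-T_0+1)<\|\xi\|+k+1$. Every run therefore has length at most $\|\xi\|+2T_0$. Since (B.4) holds just before stopping, its cost and final state are $O(\|\xi\|+T_0)$. All implied constants here are independent of $\tau$.

Consider a run starting with norm at most $2C'$. If its plant is constant, it lasts at least $T_0$ steps and ends with norm at most $2C'$. By (2.1), it and each of its initial segments contribute at most $O(1)$ to the sum in (4.1).

If its plant changes, the run and its successor have total length and cost $O(T_0)$. For large $\tau$, the successor contains no change, so it ends with norm at most $2C'$. The long-run average is consequently at most $O(1/T_0+T_0/\tau)=O(\tau^{-1/2})$. ∎

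### B.4 Proof of Theorem 2

Let $|p|\le\gamma$. In each coordinate, adding a constant to $Y$ adds that constant times $p$ to $\Psi_\lambda$, and multiplying $Y$ by a nonnegative number multiplies $\Psi_\lambda$ by that number. Each row has at most one uncertain entry, so

$$
\Psi_\lambda(p,Ax+Bu)=\sum_kx_k\Psi_\lambda(p,Ae_k)+\sum_j|u_j|\,\Psi_\lambda\bigl(p,\operatorname{sgn}(u_j)Be_j\bigr).
$$

For admissible inputs all predictions are nonnegative, so the constraint $v\ge0$ does not change the maximum.

We also have $\Psi_\lambda(p,Y)\le\sum_\theta\lambda_\theta p^\top Y_\theta$. The two numbers $d\,r_j+\Psi_\lambda(p,d\,Be_j)$, $d=\pm1$, thus have nonpositive sum. The minimum over $u_j$ is therefore attained with $|u_j|=(Ex)_j$.

If a coefficient satisfies $p_i\le-\gamma_i$, then $v_i=0$ is optimal, and replacing $p_i$ by $-\gamma_i$ leaves the value unchanged. Hence, for every $p\le\gamma$,

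$$
\mathcal F_\lambda(p^\top\cdot)(x)=\Phi_\lambda(\max\{p,-\gamma\})^\top x. \tag{B.5}
$$

Next, $\mathcal X_\lambda$ is a face of the orthant. The states at which the supported models agree for one step under every input are described by equations of the form $x_k=0$ or $(Ex)_j=0$. They form a face $\mathcal G$. Fix a supported model $\theta$. By induction on the number of steps, $x\in\mathcal X_\lambda$ exactly when every product of matrices $A_\theta^K$, including the empty product, maps $x$ into $\mathcal G$. These matrices are nonnegative, so this condition defines a face.

Thus (5.1) makes $p^\top x$ a storage function, which proves sufficiency.

For necessity, define $p^0_k=0$ if $e_k\in\mathcal X_\lambda$, and $p^0_k=-\gamma_k$ otherwise. Then $W_1^\lambda(x)=\Phi_\lambda(p^0)^\top x$. By Theorem 1(iii) and (B.5), all later iterates are linear. Their limit is a storage function $\tilde p^\top x$ with $\tilde p\le\gamma$. The vector $p=\max\{\tilde p,-\gamma\}$ satisfies (5.1). ∎

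### B.5 Proof of Corollary 3

The point masses give the inequality for $p$. For a prior supported on both models,

$$
\mathcal X_\lambda=\{x\ge0:\ EA^tx=0\text{ for all }t\ge0\}.
$$

At the uniform prior, $\Psi_\lambda(h,\pm B)=|B|^\top(|h|-\gamma)$. Theorem 2 now gives necessity.

For sufficiency, write any prior as a convex combination of the uniform prior and a point mass. Fix an input sign that satisfies the inequality at that point mass. The same sign satisfies it at the uniform prior, where both signs do. For a fixed sign, the right side of the inequality in (5.1) is jointly convex in $(p,\lambda)$, because $\Psi_\lambda$ is a maximum of linear functions of these variables. The corresponding convex combination of $p$ and $h$ therefore satisfies (5.1), including its magnitude and sign constraints. ∎
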